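\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm,booktabs,natbib,times}
\usepackage[margin=1in]{geometry}
\usepackage[inline]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bU}{\beta_{\bar U}}
\newcommand{\bZ}{\beta_{\bar Z}}

\begin{document}

\title{\bf Identifiability under unmeasured spatial confounding and
interference: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the theorem of Papadogeorgou and Samanta that all parameters
of their model for spatial confounding and interference are identifiable on a
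growing ring graph. We give a short, self-contained argument that compares the
coefficients of three linearly independent matrices and applies to every ring
with at least six units. It shows that the theorem is false as stated: on an
open set of parameters, two values of the local effect produce the same
distribution of the data at every sample size. We prove the exact statement that
replaces it. Under the original hypothesis, the interference effect is
identifiable, and the full parameter vector has at most one competitor, which we
give in closed form. This yields a necessary and sufficient condition for the
original conclusion, and a sign restriction under which it always holds. The
argument extends to all connected graphs of diameter at least three.
\end{abstract}

\section{Introduction}

Pollution emitted in one county can affect health in the next, and the
characteristics that drive both emissions and health are rarely all recorded. An
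analyst must then separate the effect of local exposure from that of neighboring
exposure, and both from the influence of a missing spatial variable. Whether the
observed data permit this separation is a question of identifiability.

Interference has a large literature of its own \citep[e.g.][]{hudgens,aronow},
as does unmeasured spatial confounding. For the latter, \citet{schnell}
introduced a joint conditional autoregressive model for the exposure and the
confounder, and established identifiability on a growing ring. \citet{guan}
studied related models in the spectral domain. \citet{tang} extended the ring
result to general finite graphs through a spectral decomposition. Their model
has no interference, and they list that extension as an open question.

\citet{ps} allow the outcome to depend on the neighbors' exposures and on the
neighbors' unmeasured confounders. Their Theorem~1 asserts that all nine
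parameters of this model are identifiable on a growing ring, provided that the
confounder is spatially dependent and associated with the exposure. Their
argument is the only one we know for this assertion. It takes two theorems from
\citet{schnell}, one on the exposure parameters and one on the limiting inverse
of a precision matrix, and then computes outcome covariances one lag at a time.

Our route is closer to the peer effects literature. \citet{bramoulle} derive
identification from the linear independence of the first few powers of the
network matrix, and verify that independence using graph distance. We borrow
this idea. With it, no eigenvalues, entries of inverse matrices, limits or
earlier identifiability theorems are required.

We make the following contributions.
\begin{enumerate*}[label=(\alph*)]
\item We show by example that the theorem of \citet{ps} cannot be proved as
stated, because the local effect need not be identifiable.
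\item We find all parameter vectors that share a given distribution of the data,
using one elementary lemma and a comparison of coefficients. This proves the
original conclusion at every parameter value where it is true, already for
$n\ge6$.
\item We give a sign restriction under which the whole conclusion holds.
\item We answer, for connected graphs of diameter at least three, the question
about general graphs raised by \citet{ps} and \citet{tang}.
\end{enumerate*}

\section{Local and interference effects with an unmeasured spatial confounder}
\label{sec:model}

We recall the model in Section~\ref{subsec:model} and the claim made about it in
Section~\ref{subsec:claim}.

\subsection{Assumptions on the confounder, the exposure and the outcome}
\label{subsec:model}

Consider $n$ units on a connected graph with symmetric binary adjacency matrix
$A$, whose diagonal is zero, and diagonal degree matrix $D$. The matrix
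$W=D^{-1}A$ takes neighborhood averages. On the {\it ring graph}, unit $i$ is
adjacent to units $i\pm1$ modulo $n$, so that $D=2I$. The exposure $\bm Z$ and
the outcome $\bm Y$ are observed, and the confounder $\bm U$ is not.

\begin{assumption}
\label{ass:UZ}
The vector $(\bm U,\bm Z)$ is normal with mean zero and precision matrix
\[
\begin{pmatrix} G & Q\\ Q & H\end{pmatrix}
=
\begin{pmatrix}
\tau_U^2(D-\phi_UA) & -\rho\tau_U\tau_Z D\\
-\rho\tau_U\tau_Z D & \tau_Z^2(D-\phi_ZA)
\end{pmatrix}.
\]
\end{assumption}

\begin{assumption}
\label{ass:Y}
For an error $\bm\epsilon\sim N_n(\bm 0,\sigma_Y^2I)$ independent of
$(\bm U,\bm Z)$,
\[
\bm Y=\beta_Z\bm Z+\bZ W\bm Z+\bm U+\bU W\bm U+\bm\epsilon .
\]
\end{assumption}

Here $\beta_Z$ is the local effect and $\bZ$ is the interference effect. As in
the original theorem, there are no measured covariates and the coefficient of
$\bm U$ is normalized to one. We write
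\[
\theta=(\beta_Z,\bZ,\bU,\rho,\tau_U,\phi_U,\tau_Z,\phi_Z,\sigma_Y^2).
\]
The parameter space $\Theta$ consists of the vectors with
$\tau_U,\tau_Z,\sigma_Y^2>0$ and $|\phi_U|,|\phi_Z|<1$ for which the precision
matrix is positive definite. Two vectors in $\Theta$ are {\it equivalent} if
they give the same distribution of $(\bm Z,\bm Y)$. A parameter is
{\it identifiable} at $\theta$ if it has the same value at all vectors
equivalent to $\theta$.

\subsection{The original claim and a counterexample}
\label{subsec:claim}

Theorem~1 of \citet{ps} makes two assertions about the ring. The first is that
the data reveal whether $\rho\phi_U=0$. The second is that, when
$\rho\phi_U\ne0$, all of $\theta$ is identifiable as $n\to\infty$.

\begin{table}[ht]
\centering
\caption{Two equivalent parameter vectors with local effects of opposite sign.}
\label{tab:example}
\vspace{5pt}
\begin{tabular}{lccccccccc}
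\toprule
& $\beta_Z$ & $\bZ$ & $\bU$ & $\rho$ & $\tau_U$ & $\phi_U$ & $\tau_Z$
& $\phi_Z$ & $\sigma_Y^2$\\
\midrule
$\theta$ & $1/4$ & $1$ & $1/2$ & $1/4$ & $1$ & $1/2$ & $1$ & $1/4$ & $5$\\
$\theta^\dagger$ & $-1/4$ & $1$ & $-1/6$ & $1/4$ & $1/3$ & $1/2$ & $1$ & $1/4$
& $1$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:example} contradicts the second assertion. Both vectors lie in
$\Theta$ for every ring, since their precision matrices are strictly diagonally
dominant after the factors $\tau_U,\tau_Z$ are scaled out. With $L=I-W/2$,
equations \eqref{eq:P} and \eqref{eq:MV} of the Supplement give, for both,
\begin{align*}
\Var(\bm Z)^{-1}&=2I-\tfrac12W-\tfrac18L^{-1},\\
\E(\bm Y\mid\bm Z)&=\big(W+\tfrac12L^{-1}\big)\bm Z,\\
\Var(\bm Y\mid\bm Z)&=3I+\tfrac12L+2L^{-1}.
\end{align*}
The two normal distributions of $(\bm Z,\bm Y)$ therefore coincide for every
$n$.

\section{Identifiability of causal effects and spatial parameters}
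\label{sec:results}

Section~\ref{subsec:ring} gives the corrected theorem for the ring, and
Section~\ref{subsec:general} treats other graphs. The proofs are in
Supplements~A and~B, respectively.

\subsection{The exact result on a ring graph}
\label{subsec:ring}

For $\phi_U\neq0$, let $k=1+2\bU/\phi_U$. When $k\ne0$, define the
{\it reflection} $\theta^\dagger$ of $\theta$ by keeping
$\bZ,\phi_U,\tau_Z,\phi_Z$ and setting
\begin{equation}
\begin{gathered}
\bU^\dagger=-\frac{\bU}{k},\qquad
\tau_U^\dagger=\frac{\tau_U}{|k|},\qquad
\rho^\dagger=\sign(k)\,\rho,\\
\beta_Z^\dagger=\beta_Z-\frac{2\rho\tau_Z\bU}{\phi_U\tau_U},\qquad
(\sigma_Y^2)^\dagger=\sigma_Y^2-\frac{2\bU(\phi_U+\bU)}{\phi_U^2\tau_U^2}.
\end{gathered}
\label{eq:reflection}
\end{equation}
We call the reflection {\it admissible} if $k\neq0$ and
$(\sigma_Y^2)^\dagger>0$.

\begin{theorem}
\label{thm:ring}
Let Assumptions~\ref{ass:UZ} and~\ref{ass:Y} hold on a ring with $n\ge6$ units.
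The distribution of $\bm Z$ determines whether $\rho\phi_U=0$. If
$\rho\phi_U\ne0$, the vectors equivalent to $\theta$ are exactly $\theta$ itself
and, when it is admissible, $\theta^\dagger$.
\end{theorem}

\begin{corollary}
\label{cor:ring}
In the setting of Theorem~\ref{thm:ring}, suppose that $\rho\phi_U\neq0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The interference effect $\bZ$ and the parameters
$\phi_U,\tau_Z,\phi_Z,|\rho|$ are identifiable. Also, $\theta$ is locally
identifiable: it has a neighborhood containing no other equivalent vector.
\item All nine parameters are identifiable if and only if
\[
\bU=0,\qquad\text{or}\qquad \bU=-\frac{\phi_U}{2},\qquad\text{or}\qquad
\sigma_Y^2\le\frac{2\bU(\phi_U+\bU)}{\phi_U^2\tau_U^2}.
\]
Otherwise, exactly two values of $\beta_Z$ are compatible with the distribution
of the data.
\item If the parameter space is restricted by $\bU\phi_U\ge0$, all nine
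parameters are identifiable.
\end{enumerate}
\end{corollary}

The proof rests on a change of variables. Put $L=I-\phi_UW$, and write the
scaled coefficient matrix of the confounder, $(I+\bU W)/\tau_U$, as $rI+sL$. The
precision of $\bm Z$, the regression matrix of $\bm Y$ on $\bm Z$ and the
residual covariance are then all combinations of $I$, $W$ and $L^{-1}$. Their
coefficients reveal $\rho^2$, $\rho r$ and $s^2$. They do not reveal the sign of
$s$, because a change in that sign is absorbed by $\beta_Z$ and $\sigma_Y^2$.
This resembles the classical root-flipping ambiguity of moving average models
\citep{brockwell}.

The same description locates the gap in Supplement~D of \citet{ps}. There, $\bU$
is recovered from the ratio of the residual covariances at lags two and one,
which is taken to be a one-to-one function of $\bU$. These covariances depend on
$(r,s)$ only through $(r^2,s^2)$, so the ratio is the same at $\bU$ and at
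$\bU^\dagger$. That argument also treats $\bm Z$, $W\bm Z$, $G^{-1}\bm Z$ and
$WG^{-1}\bm Z$ as linearly independent regressors, whereas
$\bm Z=2\tau_U^2(G^{-1}\bm Z-\phi_UWG^{-1}\bm Z)$.

Three remarks concern the scope of the result.
\begin{enumerate*}[label=(\alph*)]
\item Since the theorem holds for each $n\geq6$, it holds as $n\to\infty$. It
also holds when only the limiting moments at each fixed lag are known, as we
check at the end of Supplement~A.
\item Normality of $\bm\epsilon$ is used only to show that the reflection is
equivalent to $\theta$. Every positive identifiability statement needs only
$\E(\bm\epsilon\mid\bm U,\bm Z)=\bm 0$ and
$\Var(\bm\epsilon\mid\bm U,\bm Z)=\sigma_Y^2I$.
\item Unknown intercepts in the exposure and outcome models are removed by
centering and do not alter the conclusions about $\theta$.
\end{enumerate*}

\subsection{Extension to general spatial networks}
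\label{subsec:general}

\citet{ps} conjectured that identifiability extends to graphs that have enough
pairs of units at different distances. The answer depends on whether all units
have the same number of neighbors.

\begin{proposition}
\label{prop:general}
Let Assumptions~\ref{ass:UZ} and~\ref{ass:Y} hold on a connected graph of
diameter at least three. The distribution of $\bm Z$ determines whether
$\rho\phi_U=0$. Suppose that $\rho\phi_U\ne0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If all degrees equal $d$, the conclusion of Theorem~\ref{thm:ring} holds
with the factor $2$ in the formula for $(\sigma_Y^2)^\dagger$ replaced by $4/d$.
\item If the degrees are not all equal, $\theta$ is identifiable if and only if
$\bU\neq-\phi_U$. When $\bU=-\phi_U$, the only other equivalent vector is
$\theta^\dagger$.
\end{enumerate}
\end{proposition}

\section{Discussion}

In this model, the interference effect is identifiable whenever
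$\rho\phi_U\neq0$, on every graph that we considered. The local effect requires
more. On a ring, it fails to be identifiable on an open set of parameters, to
which the prior of \citet{ps} gives positive probability. That prior already
imposes $\phi_U>0$, so the further restriction $\bU\ge0$ would remove the
ambiguity. This restriction says that the local and neighborhood values of the
confounder do not push the outcome in opposite directions, and it should be
justified in each application.

Our findings are consistent with the line graph simulations of \citet{ps}. Their
confounded scenarios have $\phi_U=0.6$ and $\bU\in\{0,0.5\}$, and are
identifiable by Proposition~\ref{prop:general}(ii). Their data analysis uses
splines and different adjacency matrices for the exposure and the confounder, so
it falls outside our results. That setting deserves further study, as does the
precision with which $\theta$ and $\theta^\dagger$ can be told apart on a nearly
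regular graph.

\clearpage
\begin{center}
{\Large Supplementary Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section*{Supplement A. Identifiability on a ring graph}

\paragraph{The observed moments}
Define $P$, $M$ and $V$ by $\Var(\bm Z)=P^{-1}$, $\E(\bm Y\mid\bm Z)=M\bm Z$ and
$\Var(\bm Y\mid\bm Z)=V$. Since $(\bm Z,\bm Y)$ is normal with mean zero, two
parameter vectors are equivalent exactly when they give the same $(P,M,V)$.

The matrix $W$ is row-stochastic, so $I-\phi W$ is invertible for $|\phi|<1$.
Let
\[
L=I-\phi_UW,\qquad B=(I+\bU W)/\tau_U .
\]
The usual formulas for a partitioned precision matrix give $P=H-QG^{-1}Q$ and
$\bm U\mid\bm Z\sim N_n(-G^{-1}Q\bm Z,\,G^{-1})$. Substituting
$G^{-1}=\tau_U^{-2}L^{-1}D^{-1}$, and using $D^{-1}B^\top=BD^{-1}$ and $BL=LB$,
we obtain on any graph
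\begin{gather}
D^{-1}P=\tau_Z^2\,(I-\phi_ZW-\rho^2L^{-1}), \label{eq:P}\\
M=\beta_ZI+\bZ W+\rho\tau_Z\,BL^{-1},\qquad
VD=\sigma_Y^2D+B^2L^{-1}. \label{eq:MV}
\end{gather}

The next lemma allows us to compare coefficients in these formulas. Its use of
graph distance follows \citet{bramoulle}.

\begin{lemma}
\label{lem}
Suppose that two units are at graph distance three. For distinct nonzero
$\phi,\psi\in(-1,1)$, the matrices $I$, $W$, $(I-\phi W)^{-1}$ and
$(I-\psi W)^{-1}$ are linearly independent.
\end{lemma}

\begin{proof}
Take a vanishing combination with coefficients $c_0,\dots,c_3$, and multiply it
by $(I-\phi W)(I-\psi W)$. This gives $q(W)=0$, where
\[
q(x)=(c_0+c_1x)(1-\phi x)(1-\psi x)+c_2(1-\psi x)+c_3(1-\phi x).
\]
If $q$ is nonzero, of degree $h\le3$, choose units $i,j$ at distance $h$. The
entry $(W^m)_{ij}$ is zero for $m<h$ and positive for $m=h$, so
$q(W)_{ij}\ne0$, a contradiction. Hence $q$ is the zero polynomial. Setting
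$x=1/\phi$ and $x=1/\psi$ gives $c_2=c_3=0$, and then $c_0=c_1=0$.
\end{proof}

In particular, if $\phi_U\ne0$, each of the triples $(I,W,L^{-1})$ and
$(I,L,L^{-1})$ is linearly independent.

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Units 1 and 4 are at distance three when $n\geq 6$, so Lemma~\ref{lem} applies.

\medskip\noindent{\bf Information in the exposure.}
By \eqref{eq:P} and the lemma, $D^{-1}P$ lies in the span of $I$ and $W$ if and
only if $\rho\phi_U=0$. This proves the first assertion.

Now let $\rho\phi_U\ne0$, and let $\theta'$ be equivalent to $\theta$, so that
$\rho'\phi_U'\neq0$ too. If $\phi_U'\ne\phi_U$, then $P'=P$ would be a
nontrivial relation among the four matrices of the lemma. Thus $L'=L$, and
comparing coefficients in \eqref{eq:P} shows that $P'=P$ amounts to
\begin{equation}
\phi_U'=\phi_U,\qquad \tau_Z'=\tau_Z,\qquad \phi_Z'=\phi_Z,\qquad
\rho'=\eta\rho\ \text{ for some }\eta\in\{-1,1\}.
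\label{eq:matchZ}
\end{equation}

\medskip\noindent{\bf Information in the outcome.}
Write $B=rI+sL$, where
\[
r=\frac{\phi_U+\bU}{\phi_U\tau_U},\qquad s=-\frac{\bU}{\phi_U\tau_U},
\qquad\text{so that}\qquad
r+s=\frac1{\tau_U}>0,\qquad r-s=\frac{k}{\tau_U}.
\]
Given $\phi_U$, the pair $(r,s)$ determines $\tau_U=1/(r+s)$ and
$\bU=-\phi_Us/(r+s)$. Equation \eqref{eq:MV} becomes
\begin{equation}
\begin{aligned}
M&=(\beta_Z+\rho\tau_Zs)\,I+\bZ W+\rho\tau_Zr\,L^{-1},\\
VD&=\sigma_Y^2D+2rs\,I+s^2L+r^2L^{-1}.
\end{aligned}
\label{eq:rs}
\end{equation}
On the ring, $D=2I$. Given \eqref{eq:matchZ}, comparing coefficients shows that
$(M',V')=(M,V)$ amounts to
\begin{equation}
\begin{gathered}
\bZ'=\bZ,\qquad r'=\eta r,\qquad s'=\pm s,\\
\beta_Z'+\eta\rho\tau_Zs'=\beta_Z+\rho\tau_Zs,\qquad
(\sigma_Y^2)'+r's'=\sigma_Y^2+rs .
\end{gathered}
\label{eq:matchY}
\end{equation}

\medskip\noindent{\bf The two signs.}
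If $s'=\eta s$, then $0<r'+s'=\eta(r+s)$ forces $\eta=1$, and so
$\theta'=\theta$. If $s'=-\eta s$, then $0<r'+s'=\eta k/\tau_U$ forces $k\neq0$
and $\eta=\sign(k)$. In this case
\[
\tau_U'=\frac{\tau_U}{|k|},\qquad
\bU'=\frac{\phi_Us}{r-s}=-\frac{\bU}{k},\qquad
\beta_Z'=\beta_Z+2\rho\tau_Zs,\qquad
(\sigma_Y^2)'=\sigma_Y^2+2rs .
\]
These are the values in \eqref{eq:reflection}, so $\theta'=\theta^\dagger$, and
the reflection is admissible because $(\sigma_Y^2)'>0$.

Conversely, an admissible $\theta^\dagger$ satisfies \eqref{eq:matchZ} and
\eqref{eq:matchY} with $\eta=\sign(k)$ and $s'=-\eta s$, so it gives the same
$(P,M,V)$ as $\theta$. Its precision matrix is positive definite, because the
block $G^\dagger=G/k^2$ and its Schur complement $P^\dagger=P$ are. Hence
$\theta^\dagger$ belongs to $\Theta$ and is equivalent to $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ring}]
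At most two vectors are equivalent to $\theta$, and they share the parameters
listed in (i). This proves (i). If $\bU=0$ then $\theta^\dagger=\theta$. If
$\bU\neq0$, an admissible reflection has $\beta_Z^\dagger\ne\beta_Z$, and the
last two conditions in (ii) are the two ways in which admissibility can fail.
This proves (ii). Finally, if $\bU\phi_U>0$, then $k>0$ and
$\bU^\dagger\phi_U<0$, so the restriction in (iii) excludes $\theta^\dagger$.
\end{proof}

\paragraph{Limiting moments}
Let $W_\infty$ be the operator on bounded sequences indexed by the integers that
averages the two neighbors of each site. For fixed $m$ and a fixed lag, the
entry of $W^m$ on the ring equals that of $W_\infty^m$ once $n$ is large, and it
always lies in $[0,1]$. Since $L^{-1}=\sum_{m\geq0}\phi_U^mW^m$, dominated
convergence shows that the entries of $P$, $M$ and $V$ at each fixed lag tend to
those given by \eqref{eq:P} and \eqref{eq:rs} with $W_\infty$ in place of $W$.
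Lemma~\ref{lem} and its proof apply unchanged to $W_\infty$. The limiting
moments therefore determine whether $\rho\phi_U=0$ and, when it is nonzero, lead
to the same equations \eqref{eq:matchZ} and \eqref{eq:matchY}.

\section*{Supplement B. Identifiability on general graphs}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The proof of Theorem~\ref{thm:ring}, up to and including \eqref{eq:rs}, uses
only the presence of two units at distance three. It remains to compare the
outcome moments.

(i) If $D=dI$, the last equation of \eqref{eq:matchY} becomes
$(\sigma_Y^2)'+2r's'/d=\sigma_Y^2+2rs/d$. The reflected variance is then
$\sigma_Y^2+4rs/d$, and nothing else changes.

(ii) We use a commutation argument as in Lemma~A1 of \citet{tang}. By
connectedness, some adjacent units $i,j$ have different degrees, and then
$(DW-WD)_{ij}=(D_{ii}-D_{jj})W_{ij}\ne0$. Since $I$, $L$ and $L^{-1}$ commute
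with $W$, the matrix $D$ lies outside their span. Thus $\sigma_Y^2$ and $2rs$
are separate coefficients in \eqref{eq:rs}, and equivalence amounts to
\eqref{eq:matchZ} and \eqref{eq:matchY} together with
$(\sigma_Y^2)'=\sigma_Y^2$. By \eqref{eq:reflection}, the reflection meets this
extra condition exactly when $\bU(\phi_U+\bU)=0$. If $\bU=0$, it equals
$\theta$. If $\bU=-\phi_U$, then $k=-1$, and the reflection is admissible and
differs from $\theta$.
\end{proof}

\end{document}
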